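# Indirect Rate Distortion Functions with Side Information: Rate Loss for Log-Concave Sources Observed through Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source in $\mathbb R^n$ is observed through two independent linear Gaussian channels. One feeds the encoder, the other supplies side information, and the fidelity is square-error. For a Gaussian source, withholding the side information from the encoder costs no rate. We study the cost for other sources. Assume that the channels together observe every direction. Let $r$ be the rank of the encoder's channel, and let $\kappa$ be the product of the condition numbers of the source covariance and of the total channel precision. For log-concave sources, we show that the loss is at most $r\log\kappa+Cr$ at every distortion, with $C$ universal. The worst-case loss has order $r\log(2\kappa)$, and for fixed $r$ it is asymptotic to $\frac r2\log\kappa$. Without log-concavity the loss is unbounded, even for scalar sources. For a scalar source, zero loss at one nontrivial distortion forces the source to be Gaussian. The multivariate upper bounds use the slicing and Kannan–Lovász–Simonovits theorems.

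## I. Introduction

Wyner and Ziv [1], [2] characterized the rate distortion function (RDF) when only the decoder has side information. For Gaussian random variables (RVs) and square-error fidelity, it equals the RDF with side information at both terminals. For all other sources, Zamir [3] showed that the difference, called the *rate loss*, is at most half a bit per dimension.

In the indirect problem of Dobrushin and Tsybakov [4], the encoder sees only a noisy version of the source. Its Gaussian version with side information was treated in [5], [6] for scalars and in [7], [8] for vectors. Stylianou, Gkagkos and Charalambous [8] show that the two Gaussian RDFs coincide and give a water-filling solution. They apply it to a source measured by two Gaussian sensors [8, Remark 3]. Rebollo-Monedero and Girod [9] prove zero loss in a wider model, where the conditional mean of the source is still linear in the encoder's observation.

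Less is known when that conditional mean is nonlinear. The effective distortion measure then depends on the side information, and Linder, Zamir and Zeger [10] showed that such measures can cause a loss that persists at high resolution. Entropy-power bounds for scalar non-Gaussian sources in Gaussian noise appear in [11]–[13], for the remote and CEO problems. Marsiglietti and Kostina [14] bound the classical RDF of log-concave sources. To our knowledge, no counterpart of Zamir's uniform bound is known for the two-sensor model.

This paper keeps the Gaussian sensors of [8, Remark 3] and drops the assumption that the source is Gaussian. We ask how much the side information is then worth to the encoder.

### A. Problem Statement and Discussion

Let $X:\Omega\to\mathbb R^n$ have covariance $Q\succ0$, and let
$$S=C_0X+V_0,\qquad Y=C_1X+V_1 .$$
Here $V_i\in G(0,Q_{V_i})$, $Q_{V_i}\succ0$, and $X,V_0,V_1$ are independent. Define the precision matrices
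$$K_i\triangleq C_i^{\mathsf T}Q_{V_i}^{-1}C_i,\qquad K\triangleq K_0+K_1 .$$
**Throughout, we assume $K\succ0$ and $C_0\neq0$.** The encoder observes independent copies of $S$, and the decoder observes the corresponding copies of $Y$. As in [8], a switch $A$ determines whether the encoder also observes $Y$.

*Switch $A$ Open.* The RDF is
$$R_{S;Z|Y}(\Delta)\triangleq\inf I(S;Z|Y),$$
over $Z$ with $\mathbf P_{Z|X,S,Y}=\mathbf P_{Z|S}$ and $\widehat X=f(Y,Z)$ with $\mathbf E\|X-\widehat X\|^2\le\Delta$.

*Switch $A$ Closed.* The RDF is
$$R_{S;\widehat X|Y}(\Delta)\triangleq\inf I(S;\widehat X|Y),$$
over $\widehat X$ with $\mathbf P_{\widehat X|X,S,Y}=\mathbf P_{\widehat X|S,Y}$ and $\mathbf E\|X-\widehat X\|^2\le\Delta$.

Let $M\triangleq\mathbf E(X|S,Y)$, $\Delta^-\triangleq\mathbf E\|X-M\|^2$ and $\Delta^+\triangleq\mathbf E\|X-\mathbf E(X|Y)\|^2$. Both RDFs are convex and finite for $\Delta>\Delta^-$, and they vanish exactly when $\Delta\ge\Delta^+$. For $\Delta>\Delta^-$, the rate loss is
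$$L(\Delta)\triangleq R_{S;Z|Y}(\Delta)-R_{S;\widehat X|Y}(\Delta)\ge0 .$$
By orthogonality, the distortion constraint in both problems is equivalent to
$$\mathbf E\|M-\widehat X\|^2\le\epsilon,\qquad\epsilon\triangleq\Delta-\Delta^-.\tag{1}$$

**Remark 1.** Zamir's test channel adds noise to the vector that is to be reproduced. By (1) that vector is $M$, which the encoder cannot compute when the switch is open. His argument carries over if $M$ is a function of $S$ plus a function of $Y$, as it is for Gaussian $X$. In general $M$ has no such form.

### B. Notation

Logarithms are natural, and $\log^+=\max(\log,0)$. The letters $c,C$ without subscripts denote positive universal constants, which may change from line to line. We write $G(0,Q)$ for the centered Gaussian law, $h$ for differential entropy and $\preceq$ for the semidefinite order. The conditional covariance $\operatorname{cov}(V|U)$ is a random matrix. An RV is *log-concave* if it has a log-concave density.

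For a subspace $F$, $x_F$ is the orthogonal projection of a vector $x$ onto $F$, and $B_F$ is the compression of a symmetric matrix $B$ to $F$. Note that $(B_F)^2\preceq(B^2)_F$. The extreme eigenvalues of $Q$ and $K$ are $q_-\le q_+$ and $k_-\le k_+$. Finally,
$$r\triangleq\operatorname{rank}(C_0),\qquad\kappa\triangleq\frac{q_+}{q_-}\cdot\frac{k_+}{k_-}.$$

### C. Main Contribution and Organisation

The main result bounds the loss independently of the dimension $n$, the signal-to-noise ratio and the distortion.

**Theorem 1.** *Rate loss of log-concave sources*

(a) If $X$ is log-concave, then for every $\Delta>\Delta^-$,
$$L(\Delta)\le\min\Big\{r\log\kappa,\ \frac r2\log\kappa+2r\log r\Big\}+Cr .$$

(b) Let $L^*(r,\kappa)$ be the supremum of $L(\Delta)$ over all dimensions, log-concave sources, channels and distortions with $\operatorname{rank}(C_0)=r$ and $q_+k_+/(q_-k_-)\le\kappa$. Then $L^*(r,\kappa)\ge cr$ for all $\kappa\ge1$, and
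$$L^*(r,\kappa)\ge\frac r2\log\kappa-r\sqrt{\log\kappa}\qquad\text{for }\kappa\ge C .$$

Consequently,
$$c\,r\log(2\kappa)\le L^*(r,\kappa)\le C\,r\log(2\kappa),$$
and $L^*(r,\kappa)\sim\frac r2\log\kappa$ as $\kappa\to\infty$ with $r$ fixed.

Thus an isotropic log-concave source with white total precision loses a bounded rate per encoder measurement, however the measurements are divided between the terminals. For scalar sources $\kappa=1$, and more can be said.

**Theorem 2.** *Scalar sources*

Let $n=1$ and $C_1\ne0$.

(a) If $L(\Delta)=0$ for some $\Delta\in(\Delta^-,\Delta^+)$, then $X$ is Gaussian.

(b) If $X$ is log-concave, then $L(\Delta)$ is less than $2.81$ bits for every $\Delta>\Delta^-$.

(c) If $X$ is uniform on $\{-1,1\}$, there are sequences of channels and distortions along which $R_{S;\widehat X|Y}\to0$ and $R_{S;Z|Y}\to\infty$.

Section II studies the posterior covariance, which is the Jacobian of $M$. Section III bounds the two RDFs and proves Theorem 1(a). For $K_1\succ0$, it also compares them with the water-filling solution of [8]. Section IV proves Theorem 2 and Theorem 1(b).

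## II. Structural Properties of the Posterior Covariance

We replace $S$ and $Y$ by $C_0^{\mathsf T}Q_{V_0}^{-1}S$ and $C_1^{\mathsf T}Q_{V_1}^{-1}Y$. This discards only independent noise, so neither RDF changes. Now
$$S=K_0X+K_0^{1/2}W_0,\qquad Y=K_1X+K_1^{1/2}W_1,$$
with $W_0,W_1\in G(0,I)$. The RV $S$ takes values in the $r$-dimensional space $H\triangleq\operatorname{range}(K_0)$.

By Bayes' rule, the posterior law of $X$ depends only on $T\triangleq S+Y=KX+K^{1/2}W$, where $W\in G(0,I)$. With $\Lambda(t)\triangleq\log\mathbf E\exp(t^{\mathsf T}X-\frac12X^{\mathsf T}KX)$, we have
$$M=\nabla\Lambda(T),\qquad\Sigma\triangleq\operatorname{cov}(X|S,Y)=\nabla^2\Lambda(T)\succ0.\tag{2}$$

In this section and the next, $X$ is log-concave. We use the following known results.

**Proposition 1.** Let $V$ be a log-concave RV in $\mathbb R^m$, and let $f$ be locally Lipschitz with $f(V)$ square-integrable.

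(a) (Prékopa; see [15].) Marginals of log-concave functions are log-concave. Hence conditioning, surjective linear maps and independent sums preserve log-concavity.

(b) (Brascamp–Lieb [15].) If the density of $V$ is $e^{-\|v\|^2/2\xi}$ times a log-concave function, then $\operatorname{var}f(V)\le\xi\,\mathbf E\|\nabla f(V)\|^2$.

(c) (Rogers–Shephard [16].) Every convex set $\mathcal C\subset\mathbb R^m$ satisfies $\operatorname{vol}(\mathcal C-\mathcal C)\le4^m\operatorname{vol}(\mathcal C)$.

(d) (Slicing theorem of Klartag and Lehec [17], in entropy form.) For a universal constant $\chi$,
$$h(V)\ge\tfrac12\log\det\big(2\pi e\operatorname{cov}(V)\big)-\chi m .$$

(e) (Kannan–Lovász–Simonovits theorem [18, Theorem 1.1].) For a universal constant $\psi\ge1$,
$$\operatorname{var}f(V)\le\psi\,\|\operatorname{cov}(V)\|_{\rm op}\,\mathbf E\|\nabla f(V)\|^2 .$$

**Remark 2.** The proof of (e) in [18], which builds on work of Song and Zhang, is recent. With Klartag's earlier bound $\psi\le C\log(2n)$ [19], our arguments give Theorem 1(a) with an extra term $Cr\log\log(3n)$. Theorem 2 and the lower bounds in Theorem 1(b) use neither (d) nor (e).

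First, we bound the first two moments of $\Sigma$.

**Lemma 1.** Let $a\triangleq q_-/(1+\psi q_+k_+)$ and $b\triangleq16\psi\kappa$. Then
$$aI\preceq\mathbf E\Sigma\preceq ab\,I,\qquad\mathbf E\Sigma^2\preceq ab\,\mathbf E\Sigma .$$

*Proof.* By Proposition 1(b), $\Sigma\preceq I/k_-$, so $M$ is Lipschitz in $T$. We apply Proposition 1(e) to $\phi(x)\triangleq\mathbf E(g(X,T)|X=x)$ for two functions $g$ of linear growth. Differentiating the Gaussian kernel gives
$$\nabla\phi(X)=\mathbf E(\nabla_xg|X)+K^{1/2}\,\mathbf E(Wg|X),$$
and $\|\mathbf E(Wg|X)\|^2\le\operatorname{var}(g|X)$ by Bessel's inequality. Fix $v\in\mathbb R^n$ and put $s\triangleq\psi q_+k_+$.

First take $g=v^{\mathsf T}M$. This step is the known bound on maximal correlation by the Poincaré constant [20]. We obtain
$$\operatorname{var}\phi\le s\,\mathbf E\operatorname{var}(g|X)=s(\operatorname{var}g-\operatorname{var}\phi),$$
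so $\operatorname{var}\phi\le\frac s{1+s}\operatorname{var}g$. Since $\operatorname{var}g=\operatorname{cov}(\phi(X),v^{\mathsf T}X)$, the Cauchy–Schwarz inequality gives $\operatorname{var}g\le\frac s{1+s}v^{\mathsf T}Qv$. Therefore
$$\mathbf E\Sigma\succeq Q/(1+s)\succeq aI.\tag{3}$$

Next take $g=v^{\mathsf T}\Sigma(X-M)$, and put $\omega\triangleq\mathbf E\|\Sigma v\|^2$. Conditioning on $T$ gives
$$\mathbf Eg=0,\qquad\mathbf E(g\,v^{\mathsf T}X)=\omega,\qquad\mathbf Eg^2=\mathbf E\,v^{\mathsf T}\Sigma^3v\le\omega/k_- .$$
Since $\nabla_xg=\Sigma v$, we have $\mathbf E\|\nabla\phi\|^2\le\omega(1+\sqrt{k_+/k_-})^2\le4\omega k_+/k_-$. Hence
$$\omega^2\le v^{\mathsf T}Qv\cdot\operatorname{var}\phi\le v^{\mathsf T}Qv\cdot4s\omega/k_-,$$
that is,
$$\mathbf E\Sigma^2\preceq(4s/k_-)\,Q.\tag{4}$$

Note that $ab=16s/((1+s)k_-)$. If $s\le1$, then (3) and (4) give $\mathbf E\Sigma^2\preceq(8s/k_-)\mathbf E\Sigma\preceq ab\,\mathbf E\Sigma$. If $s>1$, then $\mathbf E\Sigma^2\preceq\mathbf E\Sigma/k_-\preceq ab\,\mathbf E\Sigma$. Finally, $(\mathbf E\Sigma)^2\preceq\mathbf E\Sigma^2\preceq ab\,\mathbf E\Sigma$ implies $\mathbf E\Sigma\preceq abI$. ∎

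Moment bounds alone do not exclude very small eigenvalues of $\Sigma$ in random directions. The next lemma uses joint log-concavity to control them. The dimension of $U$ does not enter, which is why Theorem 1 involves $r$ and not $n$.

**Lemma 2.** Let $(U,V)$ be log-concave with $V\in\mathbb R^m$, and let $B\triangleq\operatorname{cov}(V|U)$. If $\mathbf EB=I$ and $\mathbf EB^2\preceq bI$ for some $b\geq 1$, then
$$\mathbf E\log\det B\ge-2m\log\min\{b,m\}-Cm .$$

*Proof.* *Step 1: a log-concave majorant.* Let $p(u,v)$ be the joint density, and define
$$g(z)\triangleq\int\sup_v\min\{p(u,v),p(u,v+z)\}\,du .$$
Minima and partial suprema preserve log-concavity, so $g$ is even and log-concave. For fixed $u$, the strict superlevel sets of the integrand are the difference sets of those of $p(u,\cdot)$. Proposition 1(c) and Jensen's inequality give
$$\int g\le4^m,\qquad g(0)=\mathbf E\sup_vp(v|U)\ge e^{-h(V|U)}.\tag{5}$$

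Let $V'$ be a conditionally independent copy of $V$ given $U$, and put $D\triangleq V'-V$. Writing a product as a minimum times a maximum, we see that the density of $D$ satisfies
$$\iint\frac{p(u,v)\,p(u,v+z)}{p(u)}\,dv\,du\le2g(z).\tag{6}$$
The function $\Psi\triangleq\log(g(0)/g)$ is convex and nonnegative, and $\Psi(0)=0$. Moreover,
$$\mathbf Ee^{\Psi(D)/2}\le2\int\sqrt{g(0)g(z)}\,dz\le2\int g(z/2)\,dz\le2\cdot8^m .$$
Hence $\mathbf E\Psi(D)\le Cm$.

*Step 2: convex combinations.* We adapt an argument of Cover and Zhang [21]. Let $(U_i,D_i,B_i)$ be independent copies of $(U,D,B)$. Let the weights $w_i>0$ sum to one, and put $\overline D\triangleq\sum_{i\le j}w_iD_i$.

By convexity, $\mathbf E\Psi(\overline D)\le Cm$. Gibbs' inequality and (5) give
$$h(\overline D)\le\log\int g-\mathbf E\log g(\overline D)\le h(V|U)+Cm\le\tfrac12\mathbf E\log\det B+Cm .$$
Given $U_1,\dots,U_j$, the RV $\overline D$ is log-concave with covariance $2\sum_{i\le j}w_i^2B_i$. Apply Proposition 1(d) conditionally, and let $j\to\infty$ by monotone convergence. This yields
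$$\mathbf E\log\det\sum_{i\ge1}w_i^2B_i\le\mathbf E\log\det B+Cm.\tag{7}$$

*Step 3: every compression has many large eigenvalues.* For a unit vector $e$, apply Step 1 to $(U,e^{\mathsf T}V)$. The resulting even log-concave function on $\mathbb R$ has $\int g\le4$ and $g(0)\ge c$, so $\int z^4g\le C$. By (6),
$$4\,\mathbf E(e^{\mathsf T}Be)^2\le\mathbf E(e^{\mathsf T}D)^4\le C .$$
For a subspace $F$, it follows that $\mathbf E\operatorname{tr}(B_F^2)\le\mathbf E(\operatorname{tr}B_F)^2\le C(\dim F)^2$. Together with the hypothesis,
$$\mathbf E\operatorname{tr}(B_F^2)\le b_*\dim F,\qquad b_*\triangleq\min\{b,Cm\}\ge1 .$$

Let $\nu_F$ count the eigenvalues of $B_F$ that are at least $1/2$. Their sum has mean at least $\frac12\dim F$. By the Cauchy–Schwarz inequality,
$$\mathbf E\nu_F\ge\tau\dim F,\qquad\tau\triangleq1/(4b_*).\tag{8}$$

*Step 4: filling the space.* Put $F_0\triangleq\mathbb R^m$. Let $F_i'\subset F_{i-1}$ be the spectral subspace of $(B_i)_{F_{i-1}}$ for $[1/2,\infty)$, and let $F_i$ be its orthogonal complement in $F_{i-1}$. Since $B_i$ is independent of $F_{i-1}$, (8) gives $\mathbf E\dim F_i\le(1-\tau)^im$. Hence $\mathbb R^m=\bigoplus_iF_i'$ almost surely, and
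$$\mathbf E\sum_i(i-1)\dim F_i'=\sum_{i\ge1}\mathbf E\dim F_i\le\frac{m(1-\tau)}\tau .$$

Let the columns of $O_i$ be an orthonormal basis of $F_i'$, and put $\Xi_i\triangleq B_iO_i(O_i^{\mathsf T}B_iO_i)^{-1/2}$. Then $\Xi_i\Xi_i^{\mathsf T}\preceq B_i$. Also $O_l^{\mathsf T}\Xi_i=0$ for $l>i$, and $O_i^{\mathsf T}\Xi_i\succeq I/\sqrt2$. Thus the square matrix $[w_1\Xi_1,w_2\Xi_2,\dots]$ is block triangular in the basis $[O_1,O_2,\dots]$, and
$$\det\sum_iw_i^2B_i\ge\prod_i(w_i^2/2)^{\dim F_i'} .$$

Choose $w_i=\tau(1-\tau)^{i-1}$. Since $(1-\tau)\log(1-\tau)\ge-\tau$, the left side of (7) is at least $m\log(\tau^2/2)-2m$. The lemma follows. ∎

**Corollary 1.** For every subspace $F$ of dimension $m\ge1$, with $a,b$ as in Lemma 1:

(i) $\mathbf E\log\det\Sigma_F\ge\log\det\mathbf E\Sigma_F-2m\log\min\{b,m\}-Cm$;

(ii) $\mathbf E\log\det\Sigma_F\ge m\log a-Cm$.

*Proof.* (i) Put $N=\mathbf E\Sigma_F$, and apply Lemma 2 to $(T,N^{-1/2}X_F)$. Its hypothesis holds because, by Lemma 1,
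$$\mathbf EB^2\preceq a^{-1}N^{-1/2}(\mathbf E\Sigma^2)_FN^{-1/2}\preceq bI .$$

(ii) Add a Gaussian observation $T'$ with independent noise that raises the total precision to $q_+k_+Q^{-1}\succeq K$. Let $\Sigma'\triangleq\operatorname{cov}(X|T,T')$.

The whitened source $Q^{-1/2}X$ is now observed with precision $q_+k_+I$. Its parameters in Lemma 1 are $a/q_-$ and $16\psi$. Apply (i) to this source and to the subspace $Q^{1/2}F$. Undoing the whitening multiplies the determinant by $\det Q_F\ge q_-^m$, so
$$\mathbf E\log\det\Sigma'_F\ge m\log a-Cm .$$
Finally, by Proposition 1(d),
$$\tfrac12\mathbf E\log\det(2\pi e\Sigma_F)\ge h(X_F|T)\ge h(X_F|T,T')\ge\tfrac12\mathbf E\log\det(2\pi e\Sigma'_F)-\chi m .\qquad∎$$

Lemma 1 and Corollary 1 concern only the observation $T$. They therefore hold with any positive definite precision in place of $K$.

## III. Test Channel Realizations and Bounds on the RDFs

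Let $\Gamma\triangleq\operatorname{cov}(S|Y)$, regarded as a matrix on $H$. For a fixed matrix $N\succ0$ on $H$, define
$$\Phi_N(x)\triangleq\tfrac12\mathbf E\log\det\big(I+xN^{1/2}\Gamma N^{1/2}\big),\qquad\widetilde S\triangleq N^{1/2}S .$$
We bound both RDFs by $\Phi_N$. We use the following consequence of Fischer's inequality, valid for $B\succ0$ and every subspace $F$:
$$\det B_F\ge\det B/\det B_{F^\perp}\ge e^{-\operatorname{tr}B}\det B.\tag{9}$$

### A. Lower Bound with Side Information at Encoder and Decoder

**Theorem 3.** Suppose that $X$ is log-concave, $N\succeq\mathbf E\Sigma_H$ and $N\succeq\lambda I$ with $\lambda>0$. Then
$$R_{S;\widehat X|Y}(\Delta^-+\epsilon)\ge\Phi_N(r\lambda/\epsilon)-\big(\log\det N-\mathbf E\log\det\Sigma_H\big)-Cr .$$

*Proof.* Let $\widehat X$ satisfy (1). Put $\xi\triangleq\epsilon/(r\lambda)$, $\widetilde M\triangleq N^{-1/2}M_H$ and $\widetilde X\triangleq N^{-1/2}\widehat X_H$. Then $\mathbf E\|\widetilde M-\widetilde X\|^2\le r\xi$.

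Fix $Y=y$, and mark conditional quantities with a subscript $y$. By (2), $\widetilde M$ is the gradient of a strictly convex function of $\widetilde S$, with Hessian $B\triangleq N^{-1/2}\Sigma_HN^{-1/2}$. Let $\sigma_1,\dots,\sigma_r$ be the eigenvalues of $\operatorname{cov}_y(\widetilde S)$. Let $F\subset H$ be the spectral subspace for those exceeding $\xi$, with complement $F^\perp$ in $H$.

When $\widetilde S_{F^\perp}$ is fixed, the map $\widetilde S_F\mapsto\widetilde M_F$ is injective with Jacobian $B_F$. We change variables, as is done for the conditional mean in [12]:
$$\begin{aligned}h_y(\widetilde M_F)&\ge h_y(\widetilde M_F|\widetilde S_{F^\perp})=h_y(\widetilde S)-h_y(\widetilde S_{F^\perp})+\mathbf E_y\log\det B_F\\&\ge\tfrac12\sum_{\sigma_i>\xi}\log(2\pi e\sigma_i)-\chi r+\mathbf E_y(\log\det B-\operatorname{tr}B).\end{aligned}$$
The last step uses Proposition 1(d) for $\widetilde S$, the Gaussian entropy bound for $\widetilde S_{F^\perp}$, and (9).

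On the other hand, Gibbs' inequality gives
$$h_y(\widetilde M_F|\widehat X)\le\tfrac12\dim F\cdot\log(2\pi\xi)+\frac{\mathbf E_y\|\widetilde M-\widetilde X\|^2}{2\xi}.$$
Subtracting, and using the data processing inequality,
$$I_y(S;\widehat X)\ge\tfrac12\sum_i\log^+\frac{\sigma_i}\xi-\chi r+\mathbf E_y(\log\det B-\operatorname{tr}B)-\frac{\mathbf E_y\|\widetilde M-\widetilde X\|^2}{2\xi}.$$
This also holds when $F=\{0\}$, since the right side is then negative. Average over $y$, and use $\mathbf E\operatorname{tr}B\le r$ and $\log^+x\ge\log(1+x)-\log2$. ∎

### B. Upper Bound with Side Information Only at the Decoder

**Theorem 4.** Suppose that $X$ is log-concave and $(\mathbf E\Sigma^2)_H\preceq\alpha N$. Put $\xi\triangleq\epsilon/(r\alpha)$, and let $W_2\in G(0,\xi I)$ on $H$ be independent of $(X,S,Y)$. Then the realization
$$Z=N^{1/2}S+W_2,\qquad\widehat X=\mathbf E(X|Y,Z)$$
satisfies (1), and
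$$R_{S;Z|Y}(\Delta^-+\epsilon)\le I(S;Z|Y)\le\Phi_N(r\alpha/\epsilon).$$

*Proof.* Given $Y$, the RV $\widetilde S$ is log-concave. Given $(Y,Z)$, its density is therefore $e^{-\|s\|^2/2\xi}$ times a log-concave function. Also $\widehat X=\mathbf E(M|Y,Z)$. Apply Proposition 1(b) to each coordinate of $M$, viewed as a function of $\widetilde S$. By (2),
$$\mathbf E\|M-\widehat X\|^2\le\xi\operatorname{tr}\big(N^{-1}(\mathbf E\Sigma^2)_H\big)\le\xi r\alpha=\epsilon .$$
The rate bound follows from $I(S;Z|Y)=h(Z|Y)-h(W_2)$ and the Gaussian entropy bound for each value of $Y$. ∎

The test channel is linear with Gaussian noise, as in [8]. Only the decoder is nonlinear.

### C. Rate Loss and the Water-Filling Solution

*Proof of Theorem 1(a).* For $\alpha\ge\lambda$, Theorems 3 and 4 give
$$L(\Delta)\le\frac r2\log\frac\alpha\lambda+\log\det N-\mathbf E\log\det\Sigma_H+Cr .$$
Lemma 1 allows two choices.

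- Take $N=\mathbf E\Sigma_H$, $\lambda=a$ and $\alpha=ab$. Corollary 1(i) gives $L(\Delta)\le\frac r2\log b+2r\log r+Cr$.
- Take $N=abI$ and $\lambda=\alpha=ab$. Corollary 1(ii) gives $L(\Delta)\le r\log b+Cr$.

Since $b=16\psi\kappa$, the claim follows. ∎

Let $\gamma_1,\dots,\gamma_r$ be the nonzero eigenvalues of $(Q^{-1}+K_1)^{-1}-(Q^{-1}+K)^{-1}$. For Gaussian $X$, this matrix is $\operatorname{cov}(M|Y)$. The Gaussian RDF at excess distortion $\epsilon$ is therefore
$$R_G(\epsilon)\triangleq\tfrac12\sum_i\log^+(\gamma_i/\xi),\qquad\sum_i\min\{\xi,\gamma_i\}=\epsilon,$$
with $R_G(\epsilon)=0$ for $\epsilon\ge\sum_i\gamma_i$. For $r=n$, this is the solution of [8, Theorem 1] with $\gamma_i=d_i^{-2}$. It remains approximately correct for log-concave sources, provided that distortion is measured from the true $\Delta^-$.

**Corollary 2.** Suppose that $X$ is log-concave and $K_1\succ0$. Define $\kappa_1$ like $\kappa$, with $K_1$ in place of $K$. If $R$ is either of the two RDFs, then for all $\epsilon>0$,
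$$|R(\Delta^-+\epsilon)-R_G(\epsilon)|\le r\log\kappa+\frac r2\log\kappa_1+Cr .$$

*Proof.* By the second choice above, $R(\Delta^-+\epsilon)$ lies in $[\Phi-r\log\kappa-Cr,\ \Phi]$, where
$$\Phi\triangleq\tfrac12\mathbf E\log\det(I+x\Gamma),\qquad x\triangleq r(ab)^2/\epsilon .$$
The same holds, with the same $x$, for a Gaussian source of covariance $Q$. It remains to compare the two values of $\Phi$.

Let $a_1,b_1$ be the parameters of Lemma 1 for $K_1$, and put $B\triangleq\operatorname{cov}(X_H|Y)/(a_1b_1)$. For both sources, $\mathbf EB\preceq I$ and $\mathbf E\log\det B\ge-r\log b_1-Cr$. On $H$ we have $\Gamma=K_0+a_1b_1K_0BK_0$. Hence
$$2\Phi=\text{const}+\mathbf E\log\det(D+B),$$
where the constant and the deterministic matrix $D\succ0$ are the same for both sources.

Expand $\det(D+B)$ into principal minors of $B$ in an eigenbasis of $D$. By (9), $\det(D+B)\ge\det(D+I)\,e^{-\operatorname{tr}B}\det B$. Together with Jensen's inequality, this gives
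$$-r\log b_1-Cr\le\mathbf E\log\det(D+B)-\log\det(D+I)\le0 .$$
So the two values of $\Phi$ differ by at most $\frac r2\log\kappa_1+Cr$. ∎

## IV. Equality of the RDFs and Sharpness of the Bounds

### A. Scalar Sources

Here $n=1$ and $K_0,K_1>0$. By (2), $M=\mu(S+Y)$, where $\mu\triangleq\Lambda'$ is smooth and $\mu'>0$.

*Proof of Theorem 2(a).* We do not assume that an optimal $Z$ exists.

*Step 1: optimality for each $y$.* The function $R_{S;\widehat X|Y}$ has a supporting line at $\Delta$ with slope $-\beta<0$. Define
$$J(y)\triangleq\inf\big\{I_y(S;V)+\beta\,\mathbf E_y(\mu(S+y)-V)^2\big\},$$
over channels from $S$ to a real RV $V$. With the switch closed, the test channel can be chosen separately for each $y$. Hence $R_{S;\widehat X|Y}(\Delta)+\beta\epsilon=\mathbf EJ(Y)$.

Suppose that $L(\Delta)=0$, and let $(Z_j,f_j)$ be a minimizing sequence for $R_{S;Z|Y}(\Delta)$. The functions
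$$I_y(S;Z_j)+\beta\,\mathbf E_y\big(\mu(S+y)-f_j(y,Z_j)\big)^2-J(y)$$
are nonnegative, and their means tend to zero. Along a subsequence, they tend to zero for all $y$ in a set $\mathcal Y$ of full Lebesgue measure. For $y\in\mathcal Y$, the RVs $f_j(y,Z_j)$ are bounded in $L^2(\mathbf P_y)$, and hence tight.

Suppose that, for every $y\in\mathcal Y$, all their weak limit points were constants. Then
$$\liminf_j\mathbf E_y(M-f_j(y,Z_j))^2\ge\operatorname{var}_y(M),$$
and Fatou's lemma would give $\Delta\ge\Delta^+$. So we may fix $y\in\mathcal Y$ and a subsequence along which $f_j(y,Z_j)$ has a nonconstant limit under $\mathbf P_y$.

*Step 2: one channel is optimal for two values of $y$.* Let $y'\in\mathcal Y$. The laws of $(S,f_j(y,Z_j),f_j(y',Z_j))$ under $\mathbf P_{y'}$ and $\mathbf P_y$ have density ratio $p(s|y')/p(s|y)$. This ratio is positive, continuous and independent of $j$. Hence both sequences of laws are tight. Along a further subsequence, they converge to two laws of a triple $(S,V,V')$ that share one channel from $S$ to $(V,V')$. Here $V$ is nonconstant.

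By data processing and lower semicontinuity,
$$I_y(S;V,V')+\beta\,\mathbf E_y(\mu(S+y)-V)^2\le J(y).\tag{10}$$
Let $\nu$ be the law of $(V,V')$ under $\mathbf P_y$, and consider the channel
$$\nu(dv,dv')\,e^{-\beta(\mu(s+y)-v)^2}/z(s),\tag{11}$$
where $z(s)$ is the normalization. The left side of (10) equals $-\mathbf E_y\log z(S)$ plus the mean relative entropy of the shared channel with respect to (11). Using (11) as a test channel shows that $J(y)\le-\mathbf E_y\log z(S)$. So the shared channel equals (11) for almost every $s$.

By the same argument, it also has the form (11) with $y'$ and $v'$ in the exponent and another measure $\nu'$.

*Step 3: the conditional mean is affine.* Compare the two forms at two such points $s\ne s_0$. We find that
$$[\mu(s+y)-\mu(s_0+y)]\,V-[\mu(s+y')-\mu(s_0+y')]\,V'$$
is almost surely constant. Both brackets are nonzero and $V$ is nonconstant, so the ratio of the brackets does not depend on $s$. Differentiating twice gives
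$$(\log\mu')'(s+y')=(\log\mu')'(s+y)$$
for all $s$ and almost all $y'$. Thus $\Lambda''(t)=\Lambda''(0)e^{\theta t}$ for some $\theta$.

Completing the square shows that $\Lambda(t)\le t^2/(2K)$, which forces $\theta=0$. So $\Lambda$ is quadratic, and $e^{-Kx^2/2}\mathbf P_X(dx)$ is a multiple of a Gaussian law. Hence $X$ is Gaussian. ∎

*Proof of Theorem 2(b).* Let $p$ be the error variance of the best linear estimate of $X$ from $(S,Y)$. Let $g$ be that of $S$ from $Y$, so that $\mathbf E\Gamma\le g$.

The first of these errors is centered and log-concave, so its fourth moment is at most $9p^2$ [22]. Its conditional second moment given $(S,Y)$ is at least $\Sigma$. Hence $\mathbf E\Sigma^2\le9p^2$. Theorem 4 with $N=1$ and Jensen's inequality give
$$R_{S;Z|Y}(\Delta)\le\tfrac12\log(1+9p^2g/\epsilon).$$

Define the nonnegative deficits
$$d_1\triangleq\tfrac12\log(2\pi eg)-h(S|Y),\qquad d_2\triangleq\tfrac12\log(2\pi ep)-h(X|S,Y).$$
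By the chain rule, $d_1+d_2$ is at most the entropy deficit of $(X,S,Y)$ relative to a Gaussian triple with the same covariance. That deficit equals the deficit of $X$. It is at most $\frac12\log(2\pi/e)$, because $h(X)\ge1+\frac12\log Q$ [23].

A change of variables gives $h(M|Y)=h(S|Y)+\mathbf E\log\Sigma$. The Gaussian entropy bound gives $\mathbf E\log\Sigma\ge\log p-2d_2$. By the Shannon lower bound,
$$R_{S;\widehat X|Y}(\Delta)\ge\tfrac12\log^+\big((e/2\pi)^2p^2g/\epsilon\big).$$
Therefore $L(\Delta)\le\frac12\log\big(1+9(2\pi/e)^2\big)$, which is less than $2.81$ bits. ∎

### B. Sources with Large Rate Loss

In the next two examples, $M$ is sensitive to $S$ only for rare values of $Y$. An encoder that sees $Y$ transmits only on those occasions, whereas one that does not must always describe $S$ accurately. This is the mechanism of [10], produced here by Gaussian channels alone.

**Lemma 3.** Let $S$ and $Y$ be real, and let the noise in $S$ have unit variance. Write $M_1(s,y)$ for the first coordinate of $M$. Suppose that
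$$p(y|s)\ge\gamma>0,\qquad\partial_sM_1(s,y)\ge\theta>0$$
for $|s|\le\ell$ and for $y$ in an interval of length one. With $\rho\triangleq\mathbf P(|S|\le\ell)$,
$$R_{S;Z|Y}(\Delta^-+\epsilon)\ge\frac\rho2\log\frac{\gamma\theta^2}\epsilon-I(S;Y)-2 .$$

*Proof.* Let $(Z,f)$ be feasible. Since $Z$ and $Y$ are independent given $S$, some $y$ in the interval satisfies
$$\mathbf E\big[\mathbf 1_{\{|S|\le\ell\}}(M_1(S,y)-f_1(y,Z))^2\big]\le\epsilon/\gamma .$$
Project $f_1(y,Z)$ onto $M_1([-\ell,\ell],y)$, and invert $M_1(\cdot,y)$. This estimates $S$ from $Z$ with mean-square error at most $\epsilon/(\rho\gamma\theta^2)$, conditionally on $|S|\le\ell$. On that event, the density of $S$ is at most $1/(\rho\sqrt{2\pi})$. Hence
$$I(S;Z)\ge\rho\Big[\log(\rho\sqrt{2\pi})-\frac12\log\frac{2\pi e\epsilon}{\rho\gamma\theta^2}\Big]\ge\frac\rho2\log\frac{\gamma\theta^2}\epsilon-2 .$$
Finally, $I(S;Z|Y)=I(S;Z)-I(Y;Z)\ge I(S;Z)-I(S;Y)$. ∎

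**Example 1** (proof of Theorem 2(c))**.** Let $X$ be uniform on $\{-1,1\}$. For large $t$, let $S=X+W_0$ and $Y=tX+\sqrt t\,W_1$. Then $M=\tanh(S+Y)$.

*Switch closed.* When $|Y|>t/2$, output $\operatorname{sign}(Y)$. The error is at most $2e^{-t+2|S|}$. Otherwise, an event of probability at most $e^{-t/8}$, quantize $M$ with step $e^{-t}$. This achieves $\epsilon=Ce^{-2t}$ at rate $O(te^{-t/8})$.

*Switch open.* Apply Lemma 3 with $\ell=1$, $y\in[0,1]$, $\gamma=e^{-t}$ and $\theta=\cosh^{-2}2$. Since $I(S;Y)\le\log2$, the rate needed for the same $\epsilon$ is at least $ct-C$. ∎

**Example 2.** Let $\ell$ be large, and put $\eta\triangleq e^{-\ell^2/4}$. Let $(X_1,\Theta)$ have density proportional to $e^{-x}$ on the trapezoid
$$\{(x,\vartheta):0\le\vartheta\le1,\ 0\le x\le\ell+\vartheta\}.$$
Set
$$X=(X_1,\eta\Theta),\qquad S=\eta\Theta+W_0,\qquad Y=X_1+W_1 .$$
Then $X$ is log-concave, $r=1$ and $K=I$. The covariance of $(X_1,\Theta)$ tends to $\operatorname{diag}(1,1/12)$ as $\ell\to\infty$. So $q_+/q_-\le C'e^{\ell^2/2}$ for a universal $C'\ge1$.

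By (2),
$$\partial_sM=\big(\eta\operatorname{cov}(X_1,\Theta|s,y),\ \eta^2\operatorname{var}(\Theta|s,y)\big).$$
Given $(s,y)$ and $\Theta=\vartheta$, the RV $X_1$ is a unit-variance Gaussian centered at $y-1$ and truncated to $[0,\ell+\vartheta]$. Let $u(\vartheta)$ be its mean and $g_\vartheta$ its density. Then
$$u'(\vartheta)=(\ell+\vartheta-u(\vartheta))\,g_\vartheta(\ell+\vartheta).$$
The ratio $\operatorname{cov}(X_1,\Theta|s,y)/\operatorname{var}(\Theta|s,y)$ lies between $\min u'$ and $\max u'$.

*Switch closed.* For $|y|\le\ell/10$,
$$0\le u'\le(\ell+1)\exp\big(-\tfrac12(0.9\ell)^2+\tfrac12(0.1\ell+2)^2\big)\le\eta .$$
So $\|\partial_sM\|\le\eta^2$ for all $s$, and the output $M(0,Y)$ has error at most $\eta^2|S|$. The event $|Y|>\ell/10$ has probability $O(e^{-\ell/20})$. On it, quantize $M\in[0,\ell+1]\times[0,1]$ with error $\eta^2$, which takes $O(\ell^2)$ nats. Since $\mathbf ES^2\le2$, this achieves $\epsilon=3\eta^4$ at a rate that tends to zero.

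*Switch open.* Let $|s|\le\ell$ and $y\in[\ell+1,\ell+2]$. The truncation point is within distance one of $y-1$. Hence $u'\ge c$, and the posterior density of $\Theta$ is at most $C$. It follows that $\partial_sM_1\ge c\eta$. Also $p(y|s)\ge ce^{-\ell}$, because $\mathbf P(\ell-1\le X_1\le\ell\,|\,\Theta)\ge e^{-\ell}$.

Since $I(S;Y)\le I(S;X)\le1$ and $(1-\rho)\ell^2\to0$, Lemma 3 gives $R_{S;Z|Y}\ge\ell^2/4-\ell/2-C$ at the same $\epsilon$. Therefore
$$L(\Delta^-+3\eta^4)\ge\frac{\ell^2}4-\frac\ell2-C.\tag{12}$$

*Proof of Theorem 1(b).* First let $r=1$. Theorem 2(a), applied to one fixed uniform source, gives $L^*(1,1)\ge c$. For large $\kappa$, choose $\ell$ in Example 2 so that $C'e^{\ell^2/2}=\kappa$. Then $\ell\le\sqrt{2\log\kappa}$, and (12) gives $L^*(1,\kappa)\ge\frac12\log\kappa-\sqrt{\log\kappa}$.

For general $r$, take $r$ independent copies of a model, with total distortion $r\Delta$. The condition numbers do not change. With the switch closed, the RDF is at most $r$ times that of one copy. With the switch open, put $Z_i\triangleq(Z,(Y_l)_{l\ne i})$. Then $Z_i$ is independent of $(X_i,Y_i)$ given $S_i$, and, as in the converse of [1],
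$$I(S^r;Z|Y^r)\ge\sum_iI(S_i;Z_i|Y_i).$$
By convexity, that RDF is at least $r$ times that of one copy. Hence $L^*(r,\kappa)\ge rL^*(1,\kappa)$. ∎

## V. Conclusion

For a scalar source observed by two Gaussian sensors, equality of the two indirect RDFs at one nontrivial distortion characterizes the Gaussian law, and the loss for other laws can be arbitrarily large. Log-concavity restores a uniform bound. When the total precision is nonsingular, the worst-case loss has order $r\log(2\kappa)$, and a linear Gaussian test channel suffices for the upper bound in every dimension. As $\kappa\to\infty$, the leading constant is $1/2$ whenever $\log r=o(\log\kappa)$. For larger $r$, our bounds place it only between $1/2$ and $1$.
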